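# THE WIDTH OF THE FAVORABLE STAGE MEASURES FORGETTING: A SPEED LIMIT FOR GRADIENT-BASED UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under gradient ascent, forgetting quality improves, stays good for a while, and then deteriorates. We show that the length of the middle stage reveals how much of the task the network still holds. We study Gaussian multi-index tasks in dimension $d$ with exponent $k\ge3$, and networks of any depth with a narrow first layer. Our main theorem covers small-step gradient methods with bounded total noise, under any loss on the current network and any learning-rate schedule. A checkpoint within time $T$ of one whose predictions depend on the label has overlap $\Omega(T^{-1/(k-2)})$ with the forgotten signal, down to the chance level. For single-index tasks, unlearning with $N$ samples can therefore be undone with $O(N+d)$ samples, although efficient learning from scratch is believed to require about $d^{k/2}$. The rate is sharp: projected ascent on a two-layer network attains it and can reach chance overlap before overcorrecting. Finally, one targeted large step reaches chance overlap with $O(d)$ samples. Any efficient relearning attack on the resulting weights yields an efficient algorithm that learns without them.

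## 1 INTRODUCTION

Machine unlearning (MU) edits a trained model so that it resembles a model retrained without certain data. Gradient ascent (GA) on the forgetting loss is the simplest method. Its success is often measured by the Kolmogorov–Smirnov (KS) distance between the outputs of the unlearned and retrained models (Maini et al., 2024).

Anonymous (2027) observed that this distance first falls and then rises, and called the effect *overcorrection*. That paper gives a three-stage analysis for a two-layer network whose classes have different means. It estimates the length of the favorable middle stage, and proposes lowering the learning rate when that stage begins.

This advice presumes that a favorable checkpoint has forgotten the task. Experiments suggest otherwise: knowledge and skills that vanish from the outputs can return after brief fine-tuning (Deeb & Roger, 2024; Zhao et al., 2026). The issue matters most when a task is expensive to learn, because the weights may then be worth a great deal to an attacker. We therefore ask:

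*How much of the task remains during the favorable stage, and what does it take to remove it?*

### 1.1 Main contributions

We answer in terms of the exponent $k$ of the task, which is the lowest degree of a nonconstant polynomial correlated with the label. Time is the sum of the effective step sizes. The *overlap* measures how much of the signal lies in the row space of the first layer. At fixed width, a retrained network has overlap $O(d^{-1/2})$.

**Theorem 1.1 (Informal).** *Let $k\ge3$, and consider small-step gradient unlearning with bounded total noise.*

*(i) **Speed limit.** For any depth and schedule, a checkpoint at time distance $T\ge1$ from one with constant overlap has overlap at least $\Omega(T^{-1/(k-2)})-O(d^{-1/2})$.*

*For binary single-index tasks and fixed width, the following also hold.*

*(ii) **Relearning.** A run that uses $N$ samples can be undone with $O(N+d)$ samples.*

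*(iii) **Sharpness.** For projected GA with a frozen nondegenerate upper network, the length of the favorable stage and the smallest overlap $r$ are related by $T=\Theta(r^{-(k-2)})$. Two-layer networks realize every order of $r$ down to $d^{-1/2}$.*

*(iv) **Mitigation.** Reaching chance overlap takes $\Omega(d^{k-1})$ samples with small steps, and $O(d)$ samples with one targeted large step.*

Two consequences concern practice.

- **Length is more informative than depth.** If the network passes quickly from correct to overcorrected predictions, every intermediate checkpoint retains constant overlap. This holds even for a checkpoint with KS distance zero.
- **Lowering the learning rate can preserve the task.** The overlap keeps decaying long after the outputs look retrained. A schedule that nearly halts the run at the start of the favorable stage leaves a network from which $O(d)$ samples recover the signal.

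## 2 Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The probabilists' Hermite polynomials are $\mathrm{He}_j$. The symmetric tensor $H_j(x)$ is defined by $\langle H_j(x),w^{\otimes j}\rangle=\mathrm{He}_j(\langle w,x\rangle)$ for unit $w$.

Constants $c,C>0$ may change between lines. They never depend on $d$, the overlap level $r$, the step sizes or the number of steps. Theorem 3.2 states their dependence explicitly. In the other theorems they may depend on the task, the width, the failure probability $\delta$ and other fixed parameters, and $d$ is sufficiently large.

**Data model.**

**Definition 2.1.** *Let $U\in\mathbb R^{d\times p}$ have orthonormal columns. A sample of the forgetting task consists of $x\sim\mathcal N(0,I_d)$ and $y\in[K]$, with $\mathbb P(y=a\mid x)=\pi_a(U^\top x)$. Its **exponent** $k$ is the least $j\ge1$ for which some $\pi_a$ has a nonzero Hermite component of degree $j$.*

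*A **binary task** has $p=1$, $U=\mu$, $y\in\{\pm1\}$, $\mathbb Ey=0$ and $\mathbb E[y\mid x]=q(\langle\mu,x\rangle)$, where $q$ has three bounded derivatives.*

Classes with different means have $k=1$. The sign of a product of $k$ hidden coordinates has exponent $k$, and binary tasks exist for every $k$. We assume $k\ge3$ throughout. Statistical-query and low-degree lower bounds indicate that efficiently learning a binary task takes about $d^{k/2}$ samples (Damian et al., 2024).

**Neural network.** The network is $f(x)=g(Wx;\theta)$, where $W\in\mathbb R^{m\times d}$ has rank $m$ and the upper network $g$ is arbitrary. Write $W=LQ$, where $L$ is invertible and $Q$ has orthonormal rows. For any vector $x$, put $x^\perp=(I-Q^\top Q)x$. The **overlap** is
$$\zeta=|QU|\in[0,\sqrt p].$$
If $U$ is uniformly random subject to being orthogonal to a fixed number of retained signals, a network that never saw the task has $\mathbb E\zeta^2=O(mp/d)$.

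**Gradient-based MU.** Take any loss that depends on the labels and on the activations of the current network. On a batch of size $b$, a gradient step adds $b^{-1}\sum_i\lambda_ix_i^\top$ to $W$. Here $\lambda_i$ is the learning rate times the backpropagated signal, and it depends on the batch only through $(Qx_j,y_j)_{j\le b}$.

Set $L'=L+b^{-1}\sum_i\lambda_i(Qx_i)^\top$ and, assuming invertibility, $h_i=L'^{-1}\lambda_i$. The new weights equal $L'(Q+b^{-1}\sum_ih_i(x_i^\perp)^\top)$. Thus an orthonormal basis of the row space evolves by
$$G_t=\frac1{b_t}\sum_{i=1}^{b_t}h_i(x_i^\perp)^\top,\qquad Q_{t+1}=(I+G_tG_t^\top)^{-1/2}(Q_t+G_t).\tag{2.1}$$
This describes ordinary unconstrained GA, random relabeling and training toward uniform outputs. It allows weight decay, normalization of rows and simultaneous training of $\theta$.

An **effective step size** $\eta_t$ is an upper bound on $\max_i|h_i|$. It has the order of the learning rate when the backpropagated signal is bounded and the singular values of $L'$ are of constant order. The **time** at step $t$ is $\tau_t=\sum_{u<t}\eta_u$.

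**KS distance.** For a binary task, $\mathrm{KS}_t$ is the KS distance between the laws of $yf(x)$ under the step-$t$ network and the retrained network. The truth ratio $e^{-yf(x)}$ gives the same distance.

## 3 Main Results

We begin with the result for arbitrary upper networks.

**Condition 3.1.** *The steps satisfy $\eta_t\le c_0$, for a small constant $c_0(k,p,K)$, and one of the following holds.*

1. ***Fresh batches.** Each batch is independent of the past, given $U$. The past determines $b_t$ and $\eta_t$. The past and $(Q_tx_j,y_j)_j$ determine the $h_i$. The total noise satisfies $\sum_t\eta_t^2d/b_t\le B$.*
2. ***Reused forgetting set.** Every step uses the same $n$ i.i.d. samples, which may also have been used in training. Moreover $h_i=\eta_t\psi_t(Q_tx_i,y_i)$, where $|\psi_t|\le1$ and $\psi_t$ is $\kappa$-Lipschitz in its first argument. The function $\psi_t$ may depend on all the data.*

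The quantity $B$ bounds the expected total squared rotation caused by sampling noise. If a run first violates the condition at some step, our bounds hold up to that step: apply them to the run that stops there.

**Theorem 3.2 (Speed limit).** *Put $V_{s,t}=\min\{\zeta_t,\ |\tau_t-\tau_s|^{-1/(k-2)}\}$. There are $c,C$, depending only on $k,p,K$, such that the following hold under Condition 3.1.*

1. *For fresh batches, with probability at least $1-\delta$, all $s,t$ satisfy*
$$\zeta_s\ \ge\ c\,\delta^3e^{-18B}\,V_{s,t}-C\sqrt{B/(\delta d)}.$$
2. *For a reused set, fix $\varepsilon>0$ and let $n\ge C'(\varepsilon,\kappa,m,p,K)\,d$. With probability at least $1-e^{-d}$, all $s,t$ satisfy*
$$\zeta_s\ \ge\ c\,V_{s,t}-\varepsilon|\tau_t-\tau_s|.$$

The step $t$ may precede or follow $s$. By Lemma 4.1 below, $\zeta_t$ is bounded below whenever the predictions are noticeably correlated with the label, with either sign. A quick entry into the favorable stage thus shows that the signal is still present, and so does a quick exit into anticorrelated predictions.

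The next theorem explains why overlap matters. An algorithm *recovers* $\mu$ if it outputs a unit vector $w$ with $|\langle w,\mu\rangle|\ge0.9$.

**Theorem 3.3 (Overlap and relearning).** *Consider a binary task.*

1. *If $\zeta\ge r$, a polynomial-time algorithm recovers $\mu$ with probability at least $1-\delta$ from $W$ and $C(d+r^{-2})r^{4-2k}$ fresh samples.*
2. *Let $0<r\le1/4$. Suppose $(WO^\top,\theta,O\mu)$ has the same law as $(W,\theta,\mu)$ for every orthogonal $O$. Let an algorithm $\mathcal A$ receive $(W,\theta)$ and $n\ge1$ fresh samples, with $\mathbb P(\zeta\le r\text{ and }\mathcal A\text{ recovers }\mu)\ge\alpha$. Then a learner given only $n$ samples can call $\mathcal A$ at most*
$$\big(Cn/(\alpha r)\big)^me^{4dr^2}$$
*times, on networks independent of $\mu$, so that with probability at least $\alpha/4$ some output has $|\langle w,\mu\rangle|\ge0.8$.*

The invariance in part 2 holds when the task directions are randomly rotated, the initialization is isotropic, and training and unlearning commute with rotations, as SGD does. For $r=O(d^{-1/2})$, the number of calls is polynomial.

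**Corollary 3.4.** *Consider a binary task with $\zeta_0\ge1/2$, and a run that satisfies Condition 3.1 with at most $N$ fresh samples. With probability at least $1-\delta$, the signal can be recovered in polynomial time from the final weights and $C(N+d)$ fresh samples.*

To prove matching bounds, we freeze the upper network and keep the first layer orthonormal. For a binary task, the mean margin $\mathbb E[yg(Qx)]$ then depends only on $v=Q\mu$. We denote it by $\Phi(v)$.

**Condition 3.5 (Projected GA).** *The task is binary, $\gamma\in(0,1/4)$ is fixed, and:*

1. *The network is $g(Q_tx)$ for a fixed Lipschitz $g$, and $1/2\le\zeta_0\le1-2\gamma$. The retrained network has the same form, with overlap $O(d^{-1/2})$.*
2. *Update (2.1) is run for $N$ steps, each on one fresh sample, with $h=\eta\nabla_\xi\ell(yg(\xi))|_{\xi=Q_tx}$ and $\ell(z)=\log(1+e^{-z})$. Here $\eta\le1/d$ and $\eta^2dN\le1$.*
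3. *The margin is nondegenerate: $|\nabla\Phi(v)|\ge c|v|^{k-1}$ for $|v|\le1-\gamma$.*

Let $T_\gamma$ be the first step at which $\zeta_t>1-\gamma$.

**Theorem 3.6 (Width law).** *Under Condition 3.5, fix $r\in[d^{-1/2},c]$. With probability at least $1-\delta$:*

1. *If $\zeta_s\le r$ for some $s\le N$, then $\eta s\ge cr^{2-k}$, and $\mathrm{KS}_t\le Cr^k$ for every $t\le N$ with $\eta|t-s|\le cr^{2-k}$.*
2. *At most $Cr^{2-k}/\eta$ of the steps before $\min\{N,T_\gamma\}$ have $\zeta_t\ge r$.*

So reaching overlap $r$ forces a favorable stage of length $\Omega(r^{2-k})$. Conversely, before $T_\gamma$, a much longer stage has overlap below $r$ at most of its checkpoints.

Now take $g(\xi)=\sum_ja_j\sigma(\xi_j)$, with $a_j=\pm1$ and $\sigma$ Lipschitz. Then $\Phi(v)=\sum_ja_j\varphi(v_j)$ for a scalar function $\varphi$. Assume
$$c\le\varphi'(z)/z^{k-1}\le C\qquad(0<|z|\le1).\tag{3.1}$$
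This implies nondegeneracy, and it holds for example when $\sigma=q$ is even or odd. Say that filter $j$ *opposes* the task if $a_jv_j^k<0$. Let $\omega$ be the largest initial $|v_j|$ among opposing filters, or zero if there are none.

**Theorem 3.7 (Three stages).** *Consider this network under (3.1) and Condition 3.5. Let*
$$\max\{\omega,d^{-1/2}\}\le r\le c,\qquad \eta\le\frac{c\,r^{k-2}}{d\log(1/r)},\qquad N=\lceil C_2r^{2-k}/\eta\rceil,$$
*where $C_2$ is a suitable constant. With probability at least $1-\delta$:*

1. ***First and second stages.** We have $\mathrm{KS}_0\ge c$. For $\eta t\le cr^{2-k}$,*
$$\zeta_t\le C(1+\eta t)^{-1/(k-2)},\qquad \mathrm{KS}_t\le C(1+\eta t)^{-k/(k-2)}.$$
2. ***Retention.** During this period, every filter with initial $|v_j|\le r$ moves by at most $C/\sqrt{\log(1/r)}$.*
3. ***Third stage.** If $\omega\ge\gamma r$, then some $t\le N$ has $\Phi(v_t)\le-c$ and $\mathrm{KS}_t\ge c$.*

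If the opposing filters start at chance level, the favorable stage lasts for time $\Theta(d^{(k-2)/2})$. In general, GA reaches overlap $O(r)$ with $O(dr^{4-2k}\log(1/r))$ samples. Theorem 3.2 and (F.1) show that $\Omega(dr^{4-2k})$ are necessary.

Any fixed KS tolerance, however, is met by time $O(1)$. A schedule that adds only $O(1)$ further time leaves constant overlap.

**A different learning-rate adjustment.** Take any network, with $L=(WW^\top)^{1/2}$ and $Q=L^{-1}W$. Average $yH_k(Qx)$ over $d$ fresh samples. Among the vectors obtained by fixing the last $k-1$ indices of this tensor, choose the longest and normalize it to $e\in\mathbb R^m$. Draw a uniform unit vector $w$ orthogonal to the rows of $Q$, and set
$$Q'=(I-ee^\top)Q+ew^\top,\qquad W'=LQ'.\tag{3.2}$$
This is the limit of one step of (2.1) with $b=1$, $h=\eta e$ and $\eta\to\infty$. It needs no retained data and no loss threshold.

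**Theorem 3.8 (Mitigation).** *Consider a binary task and any network with $\zeta\ge1/2$. Let $\mu_{\rm ret}\perp\mu$ be a unit retained signal. With probability at least $1-\delta$,*
$$W'W'^\top=WW^\top,\qquad|Q'\mu|\le Cd^{-1/2},\qquad|(Q'-Q)\mu_{\rm ret}|\le2|\mu^\perp||\mu_{\rm ret}^\perp|+Cd^{-1/2}.$$

The joint law of the activations and a retained label depends on $W$ only through $WW^\top$ and $W\mu_{\rm ret}$. It is therefore nearly unchanged when either signal was learned accurately. Rule (3.2) commutes with rotations, so it preserves the invariance required by Theorem 3.3(2).

## 4 Proof Roadmap

This section states the four lemmas behind the results. Complete proofs are in Appendices C–F.

### 4.1 Signal-noise decomposition

Multiplying (2.1) by $U$ gives
$$(I+G_tG_t^\top)^{1/2}Q_{t+1}U=Q_tU+G_tU.\tag{4.1}$$
The network sees a sample only through $(Qx,y)$. The systematic part of any update is therefore governed by $\beta=\mathbb E[x^\perp\mid Qx,y]$, which becomes small as the network forgets.

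**Lemma 4.1.** *The law of $(Qx,y)$ is within total variation distance $K\zeta^k/2$ of the product of its marginals. Moreover $\mathbb E|\beta|^2\le p$ and $\mathbb E|\beta|\le C_0\zeta^{k-1}$, where $C_0=C_0(k,p,K)$.*

Noise changes the overlap in two ways. It adds a martingale of size $d^{-1/2}$, and it shrinks the overlap by a factor controlled by $B$. The following deterministic lemma handles both effects, in both directions of time.

**Lemma 4.2.** *On an interval of indices, let $0\le\zeta_u\le\sqrt p$ and $\nu_u\ge0$, and let $\Delta\ge0$. Suppose that for all $s<t$,*
$$|\zeta_t-\zeta_s|\le\Delta+\sum_{u=s}^{t-1}\big(C_1\eta_u\zeta_u^{k-1}+\nu_u\zeta_{u+1}\big).\tag{4.2}$$
*Suppose also that $\zeta_{u+1}\le2\zeta_u+\Delta$, $C_1\eta_up^{(k-2)/2}\le1/2$ and $\prod_u(1+2\nu_u)\le\Lambda$. Then $\zeta_s+\Delta\ge c\Lambda^{-3}V_{s,t}$ for all $s,t$ in the interval, where $c=c(k,C_1)$.*

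### 4.2 Three-stage analysis

For projected GA, the vector $v_t=Q_t\mu$ follows a noisy gradient descent on $\Phi$.

**Lemma 4.3.** *Under Condition 3.5, $|\nabla^i\Phi(v)|\le C|v|^{k-i}$ for $i=0,1,2$ and $|v|\le1$. Conditionally on the past, $\mathbb EG_t=-\frac\eta2\nabla\Phi(v_t)(\mu^\perp)^\top$, and*
$$v_{t+1}=v_t-\tfrac\eta2(1-\zeta_t^2)\nabla\Phi(v_t)+M_t+R_t.\tag{4.3}$$
*Here $M_t$ has mean zero. For each fixed $j$, the conditional $L^j$ norms of $M_t$ and $R_t$ are at most $C\eta$ and $C\eta^2d(\zeta_t+\eta)$, respectively.*

At overlap $r$, the margin has size $O(r^k)$ and falls at a rate of order $r^{2k-2}$. This limits how long the run can stay there.

**Lemma 4.4.** *Under Condition 3.5, for every $r\in[d^{-1/2},1]$,*
$$\eta\,\mathbb E\,\#\{t<\min(N,T_\gamma):\zeta_t\ge r\}\le Cr^{2-k}.$$

This gives the upper bound in the width law. It also shows that the accumulated error in (4.3) is a small multiple of $r$ in Theorem 3.7, so the filters can be analyzed one at a time. Those supporting the task decay during the first two stages. The largest opposing filter determines when the third stage begins.

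## 5 Conclusion

For hard tasks, small gradient steps erase a signal slowly, because the gradient loses track of the signal as the network does. The length of the favorable stage records how far this process has gone, and it bounds the cost of relearning. In the single-index setting, chance overlap can be reached either by using the whole favorable stage or, much more cheaply, by locating the signal and taking one large step.

# Appendix

## A Limitations

The inputs are Gaussian, and the overlap is informative only when $m\ll d$. The constants in Theorem 3.2(1) do not depend on $m$, but the other results treat $m$ as fixed. The data model differs from the two-patch model of Anonymous (2027), whose results we do not use.

Condition 3.1 does not cover momentum, Adam, gradient terms from the retained task, or losses that query a second network. It can also fail if the first layer becomes nearly singular. Sharpness is proved for projected GA from the stated initial conditions, and we do not analyze the preceding training. The learner in Theorem 3.3(2) is non-uniform: it contains a fixed pair $(L,\theta)$ that does not depend on $\mu$. We report no experiments.

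## B Additional Related Works

### B.1 Machine Unlearning

Melamed et al. (2025) prove that one scaled ascent step unlearns examples from two-layer networks on nearly orthogonal data. Mavrothalassitis et al. (2025) show how dependence between the forgetting and retained sets defeats ascent. Dolgova et al. (2026) show that equal outputs can hide different features, and give a three-dimensional example where GA takes nearly as long as retraining. To our knowledge, no earlier result bounds the sample cost of relearning by that of unlearning for general architectures, or relates it to the length of the favorable stage.

Luo et al. (2026) find that behavioral and representational forgetting during fine-tuning scale with $\eta t$ and $\eta^2t$, which parallel our $\tau$ and $B$. Rosati et al. (2026) show that removing information does not guarantee slow recovery in optimization steps. Our guarantee instead compares sample costs with learning from scratch. Locating and removing a direction, as in (3.2), follows the idea of concept erasure (Ravfogel et al., 2020).

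### B.2 Feature Learning Theory

The information exponent and the drift–martingale analysis of online SGD are due to Ben Arous et al. (2021). Our exponent is the label-based version of Damian et al. (2024). Bietti et al. (2023) study gradient flow on subspaces. The attack in Theorem 3.3(1) is tensor power iteration from a warm start (Richard & Montanari, 2014; Dudeja & Hsu, 2018).

The closest technical work is Barzilai & Shamir (2026). For the same class of networks, they bound the population gradient by the row-space alignment and prove that SGD from random initialization cannot quickly gain alignment. The case $t>s$ of Theorem 3.2 is a variant of their result. Our unlearning bounds rest on the case $t<s$, which says that alignment cannot quickly be lost.

## C Preliminary Lemmas

**Proof of Lemma 4.1.** Put $\xi=Qx$ and $z=U^\top x$. Choose coordinates from a singular value decomposition of $QU$. Then the $z_i$ are conditionally independent given $\xi$, and $\mathbb E[\mathrm{He}_j(z_i)\mid\xi]=s_i^j\mathrm{He}_j(\xi_i)$. Here $s_i\le\min(1,\zeta)$, with $s_i=0$ for unpaired coordinates.

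Conditional expectation thus maps the degree-$j$ Hermite space of $z$ into that of $\xi$, with norm at most $\min(1,\zeta)^j$. The total variation distance is therefore
$$\tfrac12\sum_a\mathbb E\big|\mathbb E[\pi_a(z)\mid\xi]-\mathbb E\pi_a(z)\big|\le K\zeta^k/2.$$

The part of $x^\perp$ orthogonal to the columns of $(I-Q^\top Q)U$ is independent of $(\xi,y)$. The remaining part has dimension at most $p$, so $\mathbb E|\beta|^2\le p$. This also proves the last claim when $\zeta>1/2$.

Let $\zeta\le1/2$. For $F$ in the degree-$j$ Hermite space, Gaussian integration by parts gives
$$\mathbb E[x^\perp F(z)\mid\xi]=(I-Q^\top Q)U\,\mathbb E[\nabla F(z)\mid\xi].$$
The entries of $\nabla F$ lie in the degree-$(j-1)$ space, and $\mathbb E|\nabla F|^2=j\,\mathbb EF^2$. By Bessel's inequality the left side is $L^2$-continuous in $F$, so we may sum over the Hermite components of $\pi_a$. This yields
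$$\mathbb E\big|\mathbb E[x^\perp\pi_a(z)\mid\xi]\big|^2\le\sup_{j\ge k}j\zeta^{2j-2}=k\zeta^{2k-2}.$$
Finally, $\mathbb E|\beta|=\sum_a\mathbb E|\mathbb E[x^\perp\pi_a(z)\mid\xi]|\le K\sqrt k\,\zeta^{k-1}$. □

**Proof of Lemma 4.2.** Put $z_u=\zeta_u+\Delta$, so that $z_{u+1}\le2z_u$. Applying (4.2) to one step gives $\zeta_u\le(1+\nu_u)\zeta_{u+1}+\Delta+\zeta_u/2$. Hence $z_u\le3\Lambda z_{u+1}$.

Fix $s$, and move from $s$ toward $t$. For an edge $\{u,u+1\}$ between them, let $u'$ be its endpoint nearer to $s$. In either direction, (4.2) and the two one-step bounds give
$$z_t\le2z_s+\sum_{\text{edges}}\big(C_1(3\Lambda)^{k-1}\eta_uz_{u'}^{k-2}+2\nu_u\big)z_{u'}.$$
Set $Z=4\Lambda z_s$. If all preceding values along the way are at most $Z$, the discrete Grönwall inequality yields
$$z_t\le2\Lambda z_s\exp\big(C_1(3\Lambda)^{k-1}Z^{k-2}|\tau_t-\tau_s|\big).$$
If the exponent is at most $\log2$, induction gives $\zeta_t\le Z$. Otherwise $z_s^{k-2}\ge c\Lambda^{3-2k}/|\tau_t-\tau_s|$. Since $\Lambda\ge1$ and $(2k-3)/(k-2)\le3$, both cases imply the claim. □

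## D Signal-noise Decomposition Analysis

This section proves Theorem 3.2.

### D.1 Fresh Batches

Write $\beta_i=\mathbb E[x_i^\perp\mid Q_tx_i,y_i]$. Here and in the moment bounds below, we condition on the past. Decompose $G_t=D_t+E_t$, where
$$D_t=\frac1{b_t}\sum_ih_i\beta_i^\top,\qquad E_t=\frac1{b_t}\sum_ih_i(x_i^\perp-\beta_i)^\top.$$
Given all the pairs $(Q_tx_j,y_j)$, the $h_i$ are fixed and the $x_i^\perp-\beta_i$ are independent and centered. Thus $E_t$ is a martingale difference, with
$$\mathbb E|E_t|^2\le\eta_t^2d/b_t,\qquad\mathbb E|E_tU|^2\le\eta_t^2p/b_t.$$
Let $\chi_t=(\eta_t/b_t)\sum_i(|\beta_i|-\mathbb E|\beta_i|)$, which is also a martingale difference. Lemma 4.1 gives
$$|D_t|\le C_0\eta_t\zeta_t^{k-1}+\chi_t,\qquad\mathbb E\chi_t^2\le\eta_t^2p/b_t.$$

Define
$$\Delta=\sup_{s<t}\Big(\Big|\sum_{u=s}^{t-1}\chi_u\Big|+\Big|\sum_{u=s}^{t-1}E_uU\Big|\Big),\qquad\nu_t=\tfrac32\big(\chi_t^2+|E_t|^2\big).$$
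Doob's inequality gives $\mathbb E\Delta^2\le64pB/d$. So $\Delta\le C\sqrt{B/(\delta d)}$ with probability at least $1-\delta/2$.

The conditional mean of $1+2\nu_t$ is at most $\exp(6\eta_t^2d/b_t)$. The maximal inequality for nonnegative supermartingales then gives $\prod_t(1+2\nu_t)\le\Lambda:=2e^{6B}/\delta$ with probability at least $1-\delta/2$.

Next,
$$\|(I+G_tG_t^\top)^{1/2}-I\|\le\tfrac12\|G_t\|^2\le\tfrac32(C_0\eta_t\zeta_t^{k-1})^2+\nu_t.$$
Because $\eta_t\le1$ and all overlaps are at most $\sqrt p$, the first term on the right times $\zeta_{t+1}$ is at most $C\eta_t\zeta_t^{k-1}$. Summing the increments of $Q_uU$ in (4.1) therefore proves (4.2), with $C_1=C_1(k,p,K)$.

Equation (4.1) also gives $\zeta_{t+1}\le\zeta_t+|G_tU|\le2\zeta_t+\Delta$ when $c_0$ is small. Lemma 4.2 proves part 1. □

### D.2 Reused Forgetting Set

Fix $\varepsilon'\in(0,1)$. Let $Q$ have orthonormal rows, let $|w|\le1$, and let $\psi$ be a scalar $\kappa$-Lipschitz function with $|\psi|\le1$. Put
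$$X(\psi,Q,w)=\frac1n\sum_i\psi(Qx_i,y_i)\langle x_i,w\rangle-\mathbb E[\psi(Qx,y)\langle x,w\rangle].$$
The summands are sub-Gaussian with an absolute constant, so $\mathbb P(|X|>\varepsilon')\le2e^{-cn\varepsilon'^2}$. For $n\ge Cd$, the empirical second-moment matrix of the $x_i$ has norm at most $4$, except with probability $e^{-cn}$.

On that event, Cauchy–Schwarz shows that each of the following changes $X$ by $O(\varepsilon')$:

- moving $w$ by $\varepsilon'$;
- moving $Q$ by $\varepsilon'/\kappa$;
- changing $\psi$ by $\varepsilon'$ on the ball of radius $\sqrt m/\varepsilon'$, and by at most $2$ elsewhere.

For the last item, $Qx$ lies outside the ball with empirical and population probability at most $4\varepsilon'^2$.

The functions $\psi$ have a net of size independent of $d$, by Arzelà–Ascoli. The pairs $(Q,w)$ have a net of size $e^{O(d)}$. For $n\ge C'd$, a union bound gives $\sup|X|=O(\varepsilon')$ with probability at least $1-e^{-d}$.

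For $w$ orthogonal to the rows of $Q$, the expectation in $X$ has absolute value at most $\mathbb E|\beta|$. Hence $\|G_t\|\le\eta_t(C_0\zeta_t^{k-1}+O(\varepsilon'))$ at every step. By (4.1), a small enough $\varepsilon'$ gives
$$|\zeta_{t+1}-\zeta_t|\le2\sqrt p\,\|G_t\|\le C_1\eta_t\zeta_t^{k-1}+\varepsilon\eta_t.$$
Apply Lemma 4.2 on the interval between $s$ and $t$, with $\nu_u=0$, $\Lambda=1$ and $\Delta=\varepsilon|\tau_t-\tau_s|$. □

## E Three-stage Analysis

### E.1 The Width Law

**Proof of Lemma 4.3.** Let $\hat q_j$ and $\hat g_j$ be the coefficients and coefficient tensors of $q$ and $g$ in the orthonormal Hermite bases. Then
$$\Phi(v)=\sum_{j\ge k}\hat q_j\langle\hat g_j,v^{\otimes j}\rangle.$$
Our smoothness assumptions give $\sum j^3\hat q_j^2<\infty$ and $\sum j|\hat g_j|^2<\infty$. Hence $\sum j^2|\hat q_j||\hat g_j|<\infty$, and termwise differentiation proves the three bounds. Comparing Hermite series also gives $\nabla\Phi(v)=\mathbb E[q'(\langle\mu,x\rangle)\nabla g(Qx)]$.

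For the logistic loss, $h=\frac\eta2(\tanh(g/2)-y)\nabla g$, evaluated at $Qx$. The term without $y$ is independent of $x^\perp$, so it contributes nothing to $\mathbb EG_t$. Integrating the other term by parts in $x^\perp$ gives the formula for $\mathbb EG_t$.

Since $|\mu^\perp|^2=1-\zeta_t^2$, equation (4.3) holds with
$$M_t=G_t\mu-\mathbb EG_t\mu,\qquad R_t=\big((I+G_tG_t^\top)^{-1/2}-I\big)(v_t+G_t\mu).$$
The moment bounds follow from $|G_t\mu|\le C\eta|\langle x^\perp,\mu\rangle|$ and $|R_t|\le C\eta^2|x|^2(\zeta_t+|G_t\mu|)$. □

**Proof of Lemma 4.4.** Let $c_1$ be a small constant. If $\eta d>c_1r^{k-2}$, then $\eta N\le1/(\eta d)\le r^{2-k}/c_1$ and we are done. So assume $\eta d\le c_1r^{k-2}$, which implies $\eta\le c_1r^k$. Define
$$F(z)=\int_0^z(|u|+r^k)^{-2+2/k}\,du.$$
Then $|F|\le Cr^{2-k}$. The ratio $F'(z+u)/F'(z)$ and its reciprocal are at most $(1+|u|/r^k)^2$. Consequently,
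$$F(z+D)-F(z)\le F'(z)\big(D+CD^2/r^k+C|D|^3/r^{2k}\big).$$

Fix $t<T_\gamma$ and condition on the past. Put $\rho=\max(\zeta_t,r)$ and $D=\Phi(v_{t+1})-\Phi(v_t)$. Each fixed $L^j$ norm of $v_{t+1}-v_t$ is $O(\eta)$. Taylor's formula, Lemma 4.3 and $\rho^2\ge1/d$ give
$$\mathbb ED\le-\tfrac{\eta\gamma}2|\nabla\Phi(v_t)|^2+C\eta^2d\rho^k,\qquad(\mathbb E|D|^3)^{1/3}\le C\eta\rho^{k-1}.$$
The mean increment of $F(\Phi(v_t))$ is therefore at most
$$F'(\Phi(v_t))\big(-c\eta\zeta_t^{2k-2}+C\eta^2d\rho^k+C\eta^2\rho^{2k-2}/r^k\big).$$

If $\zeta_t\ge r$, both positive terms are at most $Cc_1\eta\rho^{2k-2}$, and $F'(\Phi(v_t))\ge c\rho^{2-2k}$. For small $c_1$, the mean increment is then at most $-c\eta$.

If $\zeta_t<r$, the bound $F'\le r^{2-2k}$ shows that it is at most $C\eta^2dr^{2-k}$.

Sum over $t<\min(N,T_\gamma)$, and use $|F|\le Cr^{2-k}$ and $\eta^2dN\le1$. □

**Proof of Theorem 3.6.** For both networks, the marginals of $(Qx,y)$ are $\mathcal N(0,I_m)$ and a uniform sign. Lemma 4.1 therefore gives
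$$\mathrm{KS}_t\le C(\zeta_t^k+d^{-k/2}).\tag{E.1}$$
Condition 3.1 holds with $\eta_t=\mathrm{Lip}(g)\eta$ and $B=\mathrm{Lip}(g)^2$. If $\zeta_s\le r$, Theorem 3.2 gives $V_{s,t}\le Cr$ for all $t$. Hence $\zeta_t\le Cr$ whenever $\eta|t-s|\le cr^{2-k}$.

This window excludes $t=0$, because $\zeta_0\ge1/2$. Together with (E.1), this proves part 1. Part 2 follows from Lemma 4.4 and Markov's inequality. □

### E.2 Proof of Theorem 3.7

We write $v_j(t)$ for the coordinates of $v_t$. The constant $C_2$ is fixed by the deterministic argument for the third stage. The constant in the bound on $\eta$ is chosen afterward. Put $B=\eta^2dN\le C\eta dr^{2-k}$.

**Accumulated error.** Let $e_t=\sum_{u<\min(t,T_\gamma)}(M_u+R_u)$. By Doob's inequality, its martingale part has expected supremum at most $C\sqrt{B/d}\le C\sqrt B\,r$.

Applying Lemma 4.4 at the levels $\rho=2^ir\le1$ gives
$$\mathbb E\sum_{u<\min(N,T_\gamma)}|R_u|\le C\eta d\Big(r\eta N+\sum_\rho\rho^{3-k}\Big)\le C\eta d\,r^{3-k}\log(1/r).$$
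By Markov's inequality and the bound on $\eta$, with probability at least $1-\delta/2$,
$$\sup_{t\le N}|e_t|\le\varepsilon:=\gamma r/4.$$
We work on this event.

**One filter.** Set $\bar v(t)=v_t-e_t$. For $t<T_\gamma$,
$$\bar v_j(t+1)=\bar v_j(t)-\tfrac\eta2(1-\zeta_t^2)a_j\varphi'(v_j(t)).$$
If $|\bar v_j|<2\varepsilon$, the step has length at most $\varepsilon$. Otherwise $v_j/\bar v_j\in[1/2,3/2]$. By (3.1), the step then has length between $c\eta|\bar v_j|^{k-1}$ and $C\eta|\bar v_j|^{k-1}\le|\bar v_j|/2$. It points toward zero if $a_j\bar v_j^k>0$, and away from zero otherwise.

Let $z_j^\pm=|\bar v_j|\,\mathbf 1\{\pm a_j\bar v_j^k>0\}$. We obtain
$$z_j^+(t+1)\le\max\{3\varepsilon,\ z_j^+(t)-c\eta z_j^+(t)^{k-1}\},$$
$$z_j^-(t+1)\le\max\{3\varepsilon,\ z_j^-(t)+C\eta z_j^-(t)^{k-1}\}.$$
While $z_j^+>3\varepsilon$, the quantity $(z_j^+)^{2-k}$ grows by at least $c\eta$ per step. Also $z_j^-(0)\le r$ and $3\varepsilon\le r$. Up to step $T_\gamma$, induction therefore gives
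$$z_j^+(t)\le\max\big\{3\varepsilon,\ \min\{z_j^+(0),(1+c\eta t)^{-1/(k-2)}\}\big\},\tag{E.2}$$
$$z_j^-(t)\le2r\qquad\text{for }\eta t\le cr^{2-k}.\tag{E.3}$$

Let $t_3$ be the first step at which some $z_j^-\ge z_*:=\gamma/(4\sqrt m)$. For $t\le\min(t_3,T_\gamma,N)$, we have $|v_j(t)|\le|v_j(0)|+2z_*+4\varepsilon$, and so $\zeta_t\le1-\gamma$. Thus $T_\gamma$ is not reached by step $\min(t_3,N)$, and the recursions hold throughout that range.

**First and second stages.** For $\eta t\le cr^{2-k}$, bounds (E.2) and (E.3) give $\zeta_t\le C(1+\eta t)^{-1/(k-2)}$. The upper bound on $\mathrm{KS}_t$ follows from (E.1).

For lower bounds on $\mathrm{KS}_t$, note that both margins have second moment $\mathbb Eg(\xi)^2\le C$, where $\xi\sim\mathcal N(0,I_m)$. The retrained margin has mean $O(d^{-k/2})$. Integrating the difference of the distribution functions over $[-A,A]$ and its complement gives
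$$|\Phi(v_t)|\le2A\,\mathrm{KS}_t+C/A+Cd^{-k/2}\qquad\text{for all }A>0.\tag{E.4}$$
Since $\zeta_0\ge1/2$ and $\omega\le r$, assumption (3.1) gives $\Phi(v_0)\ge c$. Taking $A$ to be a large constant proves $\mathrm{KS}_0\ge c$.

**Retention.** Suppose $|v_j(0)|\le r$. By (E.2) and (E.3), $|v_j(t)|\le3r$ during these stages. By (2.1), the increment of row $j$ of $Q_t$ is row $j$ of $G_t$, plus an error of norm at most $\|G_t\|^2/2$.

These errors have expected total at most $CB$. By Lemma 4.3, the conditional means of row $j$ of $G_t$ have total norm at most $Cr^{k-1}r^{2-k}=Cr$. The remaining martingale has expected supremum at most $C\sqrt B$. With probability at least $1-\delta/2$, all such rows therefore move by at most $C(r+\sqrt B)\le C/\sqrt{\log(1/r)}$.

**Third stage.** If $\omega\ge\gamma r=4\varepsilon$, some $z_j^-$ starts at $\omega$ and increases at every step up to $t_3$. Each increment lies between $c\eta(z_j^-)^{k-1}$ and $z_j^-/2$. So $(z_j^-)^{2-k}$ falls by at least $c\eta$ per step. This forces $\eta t_3\le C_2r^{2-k}$, for a constant $C_2$ depending only on $k,\gamma,\varphi$.

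By (E.3), we also have $\eta t_3\ge cr^{2-k}$. Hence (E.2) gives $z_i^+(t_3)\le Cr$ for every $i$, and
$$\Phi(v_{t_3})\le-cz_*^k+Cr^k\le-c.$$
Inequality (E.4) gives $\mathrm{KS}_{t_3}\ge c$. □

## F Relearning and Mitigation

Put $q_k=\mathbb E[y\,\mathrm{He}_k(\langle\mu,x\rangle)]\ne0$. Then $\mathbb E[yH_k(x)]=q_k\mu^{\otimes k}$ and $\mathbb E[yH_k(Qx)]=q_k(Q\mu)^{\otimes k}$.

**Proof of Theorem 3.3(1).** For a unit vector $w$, the random vector
$$y\big(\mathrm{He}_{k-1}(\langle w,x\rangle)x-(k-1)\mathrm{He}_{k-2}(\langle w,x\rangle)w\big)$$
is $yH_k(x)$ contracted with $w^{\otimes(k-1)}$. Its mean is $q_k\langle w,\mu\rangle^{k-1}\mu$. Its second moment is at most $Cd$, and that of its $\mu$-component is at most $C$. One round of the algorithm replaces $w$ by the normalized average of $n'$ fresh copies.

Suppose $|\langle w,\mu\rangle|\ge a$, and let $S\ge|q_k|a^{k-1}$ be the norm of the mean. By Chebyshev's inequality, the sampling error has norm at most $S/(8a)$ and $\mu$-component at most $S/8$, except with probability $C(d+a^{-2})a^{4-2k}/n'$. The new overlap is then at least $7a/(8a+1)$, which exceeds $2a$ for $a\le1/4$.

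Some row of $Q$ has overlap at least $a_0=r/\sqrt m$. In round $i\ge0$, take $a=2^ia_0$ and allow failure probability $2^{-i-2}\delta$. Since $k\ge3$, the sample sizes decrease geometrically, and they total $C(d+r^{-2})r^{4-2k}$. Once $a>1/4$, a final round with $Cd$ samples gives overlap at least $0.99$, with failure probability at most $\delta/4$.

Run this procedure from all $m$ rows. With $C$ further samples, estimate $|\mathbb E[y\,\mathrm{He}_k(\langle w,x\rangle)]|=|q_k||\langle w,\mu\rangle|^k$ for each output, and keep the largest. Its overlap is at least $0.9$, with failure probability at most $\delta/4$. □

**Proof of Corollary 3.4.** By Cauchy–Schwarz, the final time $\tau$ satisfies
$$\tau^2\le\Big(\sum_t\eta_t^2/b_t\Big)\Big(\sum_tb_t\Big)\le BN/d.\tag{F.1}$$
Theorem 3.2 with $t=0$ gives a final overlap of at least $2r-Cd^{-1/2}$, where $r=c(d/(N+d))^{1/(2k-4)}$.

If $r\ge Cd^{-1/2}$, Theorem 3.3(1) uses $C(N+d)$ samples. Otherwise $N+d\ge cd^{k-1}$. A random unit vector then serves as the starting point: it has overlap at least $cd^{-1/2}$ with probability $1-\delta/2$, and the same algorithm uses $Cd^{k-1}$ samples. □

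**Proof of Theorem 3.3(2).** Take $L=(WW^\top)^{1/2}$ and $Q=L^{-1}W$. The triple $(L,\theta,Q\mu)$ is unchanged by rotations. Given this triple, $(Q,\mu)$ is uniform among pairs with the prescribed value of $Q\mu$, because rotations act transitively on those pairs. We can therefore fix a value $(L,\theta,v^*)$, with $|v^*|\le r$, at which $\mathcal A$ succeeds with conditional probability at least $\alpha$.

Set $\varepsilon=c\alpha r/n$ and $J=\lceil\varepsilon^{-m}e^{4dr^2}\rceil$. The learner draws independent uniform frames $Q^1,\dots,Q^J$. It runs $\mathcal A$ on each $(LQ^j,\theta)$, always with the same $n$ samples.

Call $j$ *good* if $|Q^j\mu-v^*|\le\varepsilon$. Given $\mu$, the vector $Q^j\mu$ has density $c_{d,m}(1-|v|^2)^{(d-m-2)/2}$ on the unit ball of $\mathbb R^m$. The constant $c_{d,m}$ is at least the reciprocal of the volume of that ball. So each $j$ is good with probability at least
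$$\varepsilon^m(1-4r^2)^{d/2}\ge\varepsilon^me^{-4dr^2}.$$
A good index thus exists with probability at least $1/2$.

Condition on the first good index $j$ and on $v'=Q^j\mu$. By rotation invariance, $Q^j$ is uniform and
$$\mu=(Q^j)^\top v'+\sqrt{1-|v'|^2}\,w,$$
where $w$ is a uniform unit vector orthogonal to its rows. Define $\mu^*$ by the same formula with $v^*$ in place of $v'$. Then $(Q^j,\mu^*)$ has exactly the conditional law fixed above, and $|\mu-\mu^*|\le2\varepsilon$.

Couple the samples for $\mu$ and $\mu^*$ by using the same inputs. Some label differs with probability at most $n\,\mathrm{Lip}(q)\,\varepsilon\le\alpha/2$. Hence call $j$ recovers $\mu^*$ with probability at least $\alpha/2$. Its output then has overlap at least $0.9-2\varepsilon\ge0.8$ with $\mu$. □

**Proof of Theorem 3.8.** Put $v=Q\mu$. With probability at least $1-\delta/2$, the empirical tensor is within $Cd^{-1/2}$ of $q_kv^{\otimes k}$, by Chebyshev's inequality.

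Fixing $k-1$ indices of $q_kv^{\otimes k}$ gives a multiple of $v$, and the longest such vector has norm at least $|q_k|2^{-k}m^{-(k-1)/2}$. The longest empirical vector thus has norm at least $c$, while its component orthogonal to $v$ is at most $Cd^{-1/2}$. So $e$ is within $Cd^{-1/2}$ of one of $\pm v/|v|$. With probability at least $1-\delta/2$, both $|\langle w,\mu\rangle|$ and $|\langle w,\mu_{\rm ret}\rangle|$ are also at most $Cd^{-1/2}$.

The rows of $Q'$ are orthonormal, so $W'W'^\top=WW^\top$. Next, $Q'\mu=(I-ee^\top)v+e\langle w,\mu\rangle$ has norm at most $Cd^{-1/2}$. Finally,
$$(Q'-Q)\mu_{\rm ret}=e\big(\langle w,\mu_{\rm ret}\rangle-\langle e,Q\mu_{\rm ret}\rangle\big).$$
Orthogonality of the two signals gives $\langle v,Q\mu_{\rm ret}\rangle=-\langle\mu^\perp,\mu_{\rm ret}^\perp\rangle$. Since $|v|\ge1/2$, the last bound follows. □
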